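\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bx}{\bar x}
\newcommand{\bX}{\bar X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Memory capacity of two layer neural networks\\ with arbitrary continuous activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two layer neural network with $m$ hidden neurons and input dimension $d$ is known to memorize about $md/2$ generic data points when its activation is real analytic and non-polynomial near some point. For a general continuous activation, the known bound is $m$. We prove that no smoothness is needed: for every continuous activation that is not a polynomial, $2\lceil n/d\rceil$ neurons interpolate all real labels on almost every set of $n$ inputs. Thus the continuous activations with capacity $\Omega(md)$ are exactly those that give universal approximation. If the activation is differentiable almost everywhere, as monotone and Lipschitz functions are, the result holds for every data set in general position. Regularity does govern how large the capacity can be. An activation of finite $p$-variation has capacity at most $pm(d+1)+m$, and for every $p>1$ an arbitrarily small perturbation of any Lipschitz activation attains this bound up to a factor of $1+O(1/d)$. Since there is no Jacobian to analyze, our main proof replaces the rank of a matrix by a projection theorem from topological dimension theory.
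\end{abstract}

\section{Introduction}

Which activation functions make a neural network expressive? If expressivity means approximation with unlimited width, the answer has long been known: a continuous activation gives a universal approximator if and only if it is not a polynomial \citep{leshno}. That theorem does not say whether the network uses its parameters efficiently. The basic measure of efficiency is memory capacity, the number of arbitrarily labeled data points that a network of a given size can fit exactly. Bounds proportional to the number of parameters have been proved for one class of activations after another, each time using a special shape or a derivative. In this paper we show that the criterion for universal approximation is also the criterion for efficient memorization.

Let $X=[x_1|\cdots|x_n]\in\R^{d\times n}$ be the data matrix. To absorb the biases, write $\bx=[x;1]\in\R^{d+1}$ and $\bX=[\bx_1|\cdots|\bx_n]$. With activation $\psi:\R\to\R$, first layer $W=[w_1|\cdots|w_m]\in\R^{(d+1)\times m}$, and second layer $v\in\R^m$, the network outputs
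\begin{align*}
h(W,v,X)=\sum_{i=1}^m v_i\,\psi\left(\bX^Tw_i\right)\in\R^n,
\end{align*}
where $\psi$ acts on each coordinate. There are $m(d+2)$ parameters. We call the numbers $\ip{w_i}{\bx_j}$ the pre-activations, and we write $\Y_m(X)$ for the image of $h(\cdot,\cdot,X)$, the set of label vectors that can be fit.

A property holds for \emph{typical} $X$ if the set where it fails has measure zero and is nowhere dense. The \emph{memory capacity} $C_\psi(m,d)$ is the supremum of those $n$ for which $\Y_m(X)=\R^n$ for typical $X$. A property holds for \emph{generic} $X$ if the set where it fails lies in the zero set of a nontrivial real analytic function. This stronger notion is the one used by \citet{mt}, and among our lower bounds only Theorem~\ref{thm:main} needs the weaker one. Finally, $X$ is in \emph{general position} if any $d+1$ or fewer of the $\bx_j$ are linearly independent. Generic $X$ is in general position.

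\citet{mt} proved that $C_\psi(m,d)\ge\lfloor m/2\rfloor d$ if $\psi$ is real analytic and non-polynomial near a point, and that $C_\psi(m,d)\le m(d+2)$ if $\psi$ is continuously differentiable. They noted what each hypothesis excludes: functions like the Cantor function in the first case, and space-filling behavior in the second. We show that the first hypothesis can be replaced by continuity. The second cannot, and we determine how much capacity space-filling can add.

A nowhere differentiable network has no Jacobian, so the lower bound needs a different method. We (1) replace each data point by a finite cluster of nearby points, (2) take finite differences within a cluster to cancel all neurons but one and detect one parameter of that neuron, (3) deduce topologically that some choice of one point per cluster admits an open set of labels, and (4) shrink the clusters to pass from some data sets to almost all of them.

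\subsection{Results}

We prove two lower bounds. In both, $md\ge n$, and the conclusion is that $\Y_m(X)$ has nonempty interior and $\Y_{2m}(X)=\R^n$.
\begin{itemize}
\item Theorem~\ref{thm:main}: If $\psi$ is continuous and not a polynomial, the conclusion holds for typical $X$.
\item Theorem~\ref{thm:gp}: If, on some open interval, $\psi$ is continuous, differentiable almost everywhere, and not a polynomial, the conclusion holds for every $X$ in general position.
\end{itemize}
Theorem~\ref{thm:main} is our main result. Theorem~\ref{thm:gp} covers sigmoids, GELU, ReLU, all other continuous non-polynomial splines, and the Cantor function, with one explicit exceptional set that does not depend on $\psi$. We then determine how large the capacity can be.
\begin{itemize}
\item Theorem~\ref{thm:upper}: If $\psi$ has locally finite $p$-variation and $n>pm(d+1)+m$, then $\Y_m(X)$ has measure zero for every $X$.
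\item Theorem~\ref{thm:rough}: For each $p>1$ there is a bounded $1/p$-H\"older function $\zeta$ with the following property. If $\psi$ is a locally Lipschitz function plus a nonzero multiple of $\zeta$, $m\ge2$, and $n<pm(d+1)$, then $\Y_m(X)=\R^n$ for every $X$ in general position.
\end{itemize}
In particular, every continuous non-polynomial activation of locally bounded variation satisfies
\begin{align*}
\lfloor m/2\rfloor d\le C_\psi(m,d)\le m(d+2).
\end{align*}
For these activations, the largest $n$ for which an open set of labels can be fit lies between $md$ and $m(d+2)$.

Two tools may be useful elsewhere. Theorem~\ref{thm:rank} gives the rank of the Khatri-Rao product in the network's Jacobian without analyticity. Theorem~\ref{thm:selection} is a derivative-free substitute for a rank computation, and it applies to any continuous model.

\subsection{Related work}

The study of capacity begins with \citet{cover}. For data in general position, \citet{baum} fit binary labels with about $n/d$ threshold neurons by passing hyperplanes through $d$ points at a time, a device we also use. \citet{yun} treated binary labels with ReLU, and \citet{bubeck} fit real labels with $4\lceil n/d\rceil$ ReLU neurons. For analytic activations, \citet{zhang} and \citet{mt} showed that the Jacobian has generically full rank, and then doubled the width to obtain surjectivity. Lemma~\ref{lma:double} is their doubling argument, and Theorem~\ref{thm:gp} contains the non-polynomial case of Theorem 5.3 of \citet{mt}. \citet{montanari} allow weakly differentiable activations, for random data and with additional logarithmic factors. Recent results on deep networks also concern analytic activations \citep{madden,grohs} or ReLU \citep{yang}. For an arbitrary continuous non-polynomial activation, the best earlier bound we know of is that $n$ neurons interpolate any labels on $n$ distinct points \citep[Thm.~5.1]{pinkus99}. Theorem~\ref{thm:main} improves this by a factor of $d/2$.

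On the side of upper bounds, \citet{sontag} showed that a definable model with $P$ parameters cannot shatter all generic sets of more than $2P+1$ points. Specially designed analytic activations allow networks of fixed size to approximate any continuous function \citep{maiorov}. Exact interpolation behaves differently, since by Theorem~\ref{thm:upper} no activation of locally bounded variation exceeds the parameter count. The exponent in Theorem~\ref{thm:rough} is the one familiar from H\"older space-filling curves \citep{milne}. The difficulty here is that a single univariate function must fill space for all data sets at once.

Our main proof draws on two classical ideas. The first is that finite differences and directional derivatives annihilate ridge functions \citep{diaconis,pinkus15}. The second is the theorem of \citet{nobeling} that a compact subset of Euclidean space with topological dimension $n$ has a projection onto some $n$ coordinates with nonempty interior; see also \citet{mardesic}. Theorem~\ref{thm:selection} is a variant in which one coordinate must be chosen from each of $n$ prescribed families. Its proof uses the standard dimension-theoretic device of avoiding a shifted grid.

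\subsection{Organization}

Section~\ref{sec:prelims} collects preliminaries. Section~\ref{sec:derivative} treats activations that have a derivative almost everywhere, including polynomials. Section~\ref{sec:continuous}, which is independent of it, proves the main theorem. Section~\ref{sec:rough} proves the upper bound and its sharpness. Section~\ref{sec:capacity} assembles the consequences for memory capacity, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$, $\binom{[n]}{d}$ for the family of $d$-element subsets of $[n]$, $R_A$ for the submatrix of $R$ with columns in $A$, $\odot$ for the Khatri-Rao (column-wise Kronecker) product, $\|\cdot\|_\infty$ for the largest absolute entry, and $\vol$ for Lebesgue measure.

\subsection{Images with interior}

A \emph{box} is a set $Q=\prod_{j=1}^n[a_j,b_j]$ with $a_j<b_j$. Its lower and upper \emph{$j$-faces} are $\{\theta\in Q\mid\theta_j=a_j\}$ and $\{\theta\in Q\mid\theta_j=b_j\}$. The Poincar\'e-Miranda theorem \citep{kulpa} states that a continuous map $g:Q\to\R^n$ has a zero if, for every $j$, we have $g_j\le0$ on the lower $j$-face and $g_j\ge0$ on the upper one.

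\begin{lemma}
\label{lma:miranda}
The image of a map $F$ into $\R^n$ has nonempty interior in each of the following cases.
\begin{enumerate}
\item[(a)] $F$ is continuous on a box in $\R^n$ and, for each $j$, all values of $F_j$ on one $j$-face are smaller than all of its values on the other.
\item[(b)] $F$ is continuous near a point $z$ of a Euclidean space and has a derivative of rank $n$ at $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), compactness gives an open interval between the two sets of values of $F_j$. For $y_j$ in these intervals, apply the Poincar\'e-Miranda theorem to $\pm(F_j-y_j)$. In case (b), let $M$ be a right inverse of the derivative. Then $F(z+M\theta)=F(z)+\theta+o(\|\theta\|)$, so (a) applies on a small cube centered at zero.
\end{proof}

\begin{lemma}
\label{lma:double}
If $\Y_m(X)$ has nonempty interior, then $\Y_{2m}(X)=\R^n$.
\end{lemma}
\begin{proof}
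The set $\Y_{2m}(X)=\Y_m(X)-\Y_m(X)$ contains a neighborhood of zero and is closed under scaling.
\end{proof}

If $\Y_m(X)$ has nonempty interior, this remains true after deleting columns of $X$. Also, a data set in general position can be enlarged while staying in general position. So, to prove that $\Y_m(X)$ has nonempty interior when $n\le md$, either for typical $X$ or for all $X$ in general position, we may assume $n=md$. In that case we fix a partition of $[n]$ into \emph{blocks} $A_1,\ldots,A_m$ of size $d$.

\subsection{Finite differences}

Define $\Delta^k_\tau\psi(s)=\sum_{l=0}^k(-1)^{k-l}\binom kl\psi(s+l\tau)$. If $\psi$ is continuous and $\Delta_\tau^k\psi\equiv0$ for all $\tau>0$, then $\psi$ is a polynomial, because $\tau^{-k}\Delta_\tau^k\psi$ tends to the $k$th distributional derivative of $\psi$ as $\tau\to0$. The next lemma says that finitely many finite differences of $r\mapsto\psi(t+ar)$ can detect a change in the shift $t$ or in the scale $a$.

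\begin{lemma}
\label{lma:detect}
Let $\psi:\R\to\R$ be continuous and not a polynomial, let $k\ge0$, and set $D(s,\tau)=\Delta_\tau^k\psi(s)$. There are $\sigma,\gamma>0$ and a finite set $T\subset\R^2$ such that
\begin{align*}
\max_{(r,\tau)\in T}\left|D(t+ar,a\tau)-D(t'+a'r,a'\tau)\right|\ge\gamma
\end{align*}
for all $t,t'\in[0,\sigma]$ and $a,a'\in[1,2]$ with $(t,t')=(0,\sigma)$ or $(a,a')=(1,2)$.
\end{lemma}
\begin{proof}
Choose $s_0\in\R$ and $\sigma>0$ with $\Delta^{k+1}_\sigma\psi(s_0)\ne0$, that is, $D(s_0+\sigma,\sigma)\ne D(s_0,\sigma)$. Suppose that for some admissible $(t,t',a,a')$ the difference in the statement vanishes for all $(r,\tau)\in\R^2$. Then $D$ is invariant under
\begin{align*}
(s,\tau)\mapsto(t'+c(s-t),\,c\tau),\qquad c=a'/a.
\end{align*}
If $c\ne1$, this map or its inverse is a contraction of $\R^2$, so the continuous function $D$ is constant. If $c=1$, then $(t,t')=(0,\sigma)$, so $D$ has period $\sigma$ in $s$. Both contradict the choice of $\sigma$. Hence every admissible quadruple has some $(r,\tau)$ with nonzero difference, and the same $(r,\tau)$ works for nearby quadruples. The admissible quadruples form a compact set, which gives $T$ and then $\gamma$.
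\end{proof}

\subsection{Variation}

For $p\ge1$, we say that $\psi$ has \emph{locally finite $p$-variation} if, on each compact interval, the sums $\sum_l|\psi(t_{l+1})-\psi(t_l)|^p$ over increasing finite sequences $(t_l)$ are bounded. Locally $1/p$-H\"older functions have this property. The case $p=1$ is locally bounded variation. It includes monotone and locally Lipschitz functions, and it implies differentiability almost everywhere.

\section{Results involving derivatives}
\label{sec:derivative}

We begin by seeing how far derivatives can take us. Section~\ref{sec:rank} computes the rank of the Jacobian on data in general position. Section~\ref{sec:ae} deals with activations such as the Cantor function, whose Jacobian vanishes almost everywhere. Section~\ref{sec:poly} records the polynomial case.

\subsection{Rank of the Jacobian}
\label{sec:rank}

When $v$ is the vector of ones, the transposed Jacobian of $h$ with respect to $W$ is $\psi'(W^T\bX)\odot\bX$.

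\begin{theorem}
\label{thm:rank}
Let $\phi$ be a locally bounded Borel function on an open interval $I$ that is not almost everywhere equal to a polynomial. Let $X$ be in general position and $n\le md$. Then the set of $W$ with all pre-activations in $I$ for which $\phi(W^T\bX)\odot\bX$ has rank $n$ has positive measure.
\end{theorem}
\begin{proof}
By adding data points, assume $n=md$. Let $\Omega=\{w\in\R^{d+1}\mid\bX^Tw\in I^n\}$ and $J(w)=\diag(\phi(\bX^Tw))\bX^T$. We claim that, for every $R\in\R^{d\times n}$ of rank $d$, the matrix $RJ(w)$ has rank $d$ on a subset of $\Omega$ of positive measure.

The claim implies the theorem. Suppose the columns of $J(w_1),\ldots,J(w_{i-1})$ span a space of dimension at least $(i-1)d$, where $i\le m$. Choose a subspace of exactly this dimension, and choose $R$ to annihilate it. For a positive measure set of $w_i$, adjoining the columns of $J(w_i)$ then gives dimension at least $id$. Now use induction and Fubini's theorem.

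Suppose the claim fails for some $R$. For $A\in\binom{[n]}{d}$, let $\nu_A\in\R^{d+1}$ be the cross product of the $\bx_j$ with $j\in A$, and let $\Phi_A(w)=\prod_{j\in A}\phi(\ip{w}{\bx_j})$. By general position, $\nu_A$ is nonzero and is orthogonal to $\bx_j$ exactly when $j\in A$. The Cauchy-Binet formula computes the cross product of the rows of $RJ(w)$ and gives
\begin{align}
\label{eq:binet}
\sum_{A\in\binom{[n]}{d}}\det(R_A)\,\Phi_A(w)\,\nu_A=0\quad\text{for almost every }w\in\Omega.
\end{align}

First we show that $\phi$ is an exponential polynomial. Fix $A$ with $\det(R_A)\ne0$ and apply the product of directional derivatives $\prod_{B\ne A}\partial_{\nu_B}$ to Eq.~\eqref{eq:binet}, in the sense of distributions. Since $\partial_{\nu_B}\Phi_B=0$, only the term of $A$ remains. Write $\Phi_A=\phi^{\otimes d}\circ\pi$, where $\pi=\bX_A^T$ maps onto $\R^d$. We get
\begin{align*}
q(\partial)\,\phi^{\otimes d}=0\text{ on }\pi(\Omega),\qquad\text{where }q(\xi)=\prod_{B\ne A}\ip{\pi\nu_B}{\xi}.
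\end{align*}
Each $\pi\nu_B$ is nonzero, so $q$ is a nonzero polynomial. For each $t\in I$ we have $(0,\ldots,0,t)\in\Omega$, so $\pi(\Omega)$ contains $I_t^d$ for some open interval $I_t\ni t$. If the distributions $\phi,\phi',\phi'',\ldots$ were linearly independent on $I_t$, their $d$-fold tensor products would be linearly independent on $I_t^d$, contrary to the last display. So $\phi$ solves a nontrivial homogeneous linear differential equation with constant coefficients on $I_t$, and is almost everywhere an exponential polynomial there. By the identity theorem, a single formula
\begin{align*}
\phi(t)=\sum_\mu P_\mu(t)e^{\mu t}
\end{align*}
holds almost everywhere on $I$, with finitely many $\mu\in\mathbb C$ and nonzero polynomials $P_\mu$. By hypothesis, some $\mu$ is nonzero.

With this formula for $\phi$, Eq.~\eqref{eq:binet} extends to all $w\in\mathbb C^{d+1}$. Take $\mu$ of largest modulus. Every other exponent $\mu'$ has $\operatorname{Re}(\mu'/\mu)<1$, so $\log|\phi(s/\mu)|=s+O(\log s)$ as $s\to+\infty$. Choose $c\in\R^{d+1}$ such that the numbers $\omega_j=\ip{c}{\bx_j}$ are positive and distinct. Then
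\begin{align*}
\log|\Phi_A(sc/\mu)|=s\sum_{j\in A}\omega_j+O(\log s).
\end{align*}
Among the sets $A$ with $\det(R_A)\ne0$, exactly one maximizes $\sum_{j\in A}\omega_j$. Indeed, if two did, basis exchange would replace the lightest element of their symmetric difference by a heavier one. So one term of Eq.~\eqref{eq:binet} dominates all the others as $s\to+\infty$, a contradiction.
\end{proof}

\subsection{Almost everywhere differentiable activations}
\label{sec:ae}

\begin{theorem}
\label{thm:gp}
Suppose that, on some open interval $I$, $\psi$ is continuous, differentiable almost everywhere, and not a polynomial. If $md\ge n$ and $X$ is in general position, then $\Y_m(X)$ has nonempty interior and $\Y_{2m}(X)=\R^n$.
\end{theorem}
\begin{proof}
Assume $n=md$ and set every $v_i=1$. By Lemma~\ref{lma:double}, it is enough to find an interior point. If $\psi$ is locally Lipschitz on $I$, then Theorem~\ref{thm:rank} applies to $\phi=\psi'$. For almost every $W$ that it provides, $\psi$ is differentiable at all pre-activations, and Lemma~\ref{lma:miranda}(b) applies.

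Otherwise there is a point $t_*\in I$ with no neighborhood on which $\psi$ is Lipschitz. We will place each neuron on a very steep part of $\psi$ for its own block and on parts of bounded slope for the other blocks. For each $i$, general position gives an affine function $\ell_i$ with $\ell_i(x_j)=0$ for $j\in A_i$ and $0<|\ell_i(x_j)|\le1$ for $j\notin A_i$. For $j\in A_i$, choose an affine function $\lambda_j$ that is $1$ at $x_j$ and $0$ at the other points of the block. Let $C=\max_{i,l}\sum_{j\in A_i}|\lambda_j(x_l)|$, and fix $r>0$ with $I'=[t_*-3r,t_*+3r]\subset I$. The closed sets
\begin{align*}
E_M=\{t\in I'\mid|\psi(t')-\psi(t)|\le M|t'-t|\ \ \forall t'\in I'\}
\end{align*}
increase with $M$, and their union contains every point of $I'$ where $\psi$ is differentiable. So we can fix $M$ such that
\begin{align}
\label{eq:egorov}
\vol(I'\setminus E_M)\sum_{i=1}^m\sum_{j\notin A_i}\frac1{|\ell_i(x_j)|}<r.
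\end{align}
Next choose $t_0$ and $\sigma$ with $|t_0-t_*|\le r$, $0<C\sigma\le r$, and $|\psi(t_0+\sigma)-\psi(t_0)|>2mCM\sigma$. By Eq.~\eqref{eq:egorov}, some $a\in[0,r]$ has $t_0+a\ell_i(x_j)\in E_M$ for all $i$ and all $j\notin A_i$. For $\theta\in[0,\sigma]^n$, consider the network
\begin{align*}
x\mapsto\sum_{i=1}^m\psi\Big(t_0+a\ell_i(x)+\sum_{j\in A_i}\theta_j\lambda_j(x)\Big).
\end{align*}
All of its pre-activations lie in $I'$. Its value at $x_j$ is $\psi(t_0+\theta_j)$, plus a constant independent of $\theta$, plus an error of absolute value at most $mCM\sigma$. So Lemma~\ref{lma:miranda}(a) applies.
\end{proof}

\subsection{Polynomial activations}
\label{sec:poly}

For completeness we derive the polynomial case from the theorem of \citet{ah}; see also \citet{bo}. Let $K\ge3$ and $N=\binom{K+d}{d}$. That theorem states that, for generic $W$, the coordinates of the maps $x\mapsto\ip{w_i}{\bx}^{K-1}\bx$, $i\in[m]$, span a space of polynomials of dimension $\min\{m(d+1),N\}$, except when
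\begin{align*}
(K,d,m)\in\{(3,4,7),(4,2,5),(4,3,9),(4,4,14)\},
\end{align*}
where the dimension is $N-1$. In every case the dimension is at least $\min\{md,N\}$.\footnote{We use this in place of the rank formula in Theorem 4.2 of \citet{mt}, which omits the defective cases. For example, for $A\in\R^{2\times3}$ and $B\in\R^{6\times 3}$, the matrix $B^T\odot AB^T$ has rank at most $5$ rather than $6$.}

\begin{lemma}
\label{lma:poly}
If $\psi$ is a polynomial of degree $K\ge3$ and $n\le\min\{md,\binom{K+d}{d}\}$, then $\Y_{2m}(X)=\R^n$ for generic $X$.
\end{lemma}
\begin{proof}
Fix a generic $W$. Any $n$ linearly independent polynomials have a nonsingular evaluation matrix at $n$ generic points. So, with $\phi(t)=t^{K-1}$, the matrix $\phi(W^T\bX)\odot\bX$ has rank $n$ for generic $X$. As $s\to\infty$, $s^{1-K}\psi'(st)$ tends to a nonzero multiple of $\phi(t)$, so the Jacobian at $sW$ has rank $n$ for large $s$. Apply Lemmas~\ref{lma:miranda} and~\ref{lma:double}.
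\end{proof}

\section{Results involving only continuity}
\label{sec:continuous}

We now prove the main theorem. For an activation like the Weierstrass function, both halves of the proof of Theorem~\ref{thm:gp} fail, since there is no Jacobian and there are no points of bounded slope.

\subsection{Proof sketch}

Let $f_\theta$ be a family of networks indexed by a box in $\R^n$, and replace each $x_j$ by a finite cluster of nearby points. Suppose that the values of $f_\theta$ on the $j$th cluster determine $\theta_j$. If everything were smooth, $d\theta_j$ would be a linear combination of the differentials of those values. Expanding $d\theta_1\wedge\cdots\wedge d\theta_n\ne0$ would then produce one point in each cluster such that the Jacobian on the selected points is nonsingular. Section~\ref{sec:selection} shows that the consequence we need, an image with interior, holds without derivatives.

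In Section~\ref{sec:mainproof} we build the clusters. We keep each neuron constant along one fixed direction, which leaves it $d$ parameters, one for each point of its block. An alternating sum over a parallelepiped spanned by the directions of the other $m-1$ neurons cancels those neurons exactly, however rough $\psi$ is. What remains is a finite difference of one neuron, to which Lemma~\ref{lma:detect} applies. The clusters can be shrunk without increasing their cardinality, and this forces the exceptional set to have measure zero.

\subsection{A substitute for the Jacobian}
\label{sec:selection}

\begin{theorem}
\label{thm:selection}
Let $Q\subset\R^n$ be a box. For each $j\in[n]$, let $(f_{j,s})_{s\in S_j}$ be a finite family of continuous real functions on $Q$. Suppose that, whenever $\theta$ and $\theta'$ lie on opposite $j$-faces, $f_{j,s}(\theta)\ne f_{j,s}(\theta')$ for some $s\in S_j$. Then there are $s_1\in S_1,\ldots,s_n\in S_n$ such that the image of $(f_{1,s_1},\ldots,f_{n,s_n}):Q\to\R^n$ has nonempty interior.
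\end{theorem}
\begin{proof}
By compactness, there is $\rho>0$ such that
\begin{align}
\label{eq:gap}
\max_{s\in S_j}|f_{j,s}(\theta)-f_{j,s}(\theta')|>\rho
\end{align}
for all $j$ and all $\theta,\theta'$ on opposite $j$-faces. Suppose that all the images in the statement have empty interior. They are compact, so they are nowhere dense.

Consider real offsets $c=(c_{j,s})_{j\in[n],s\in S_j}$. For each selection $(s_1,\ldots,s_n)$ and each $k\in\Z^n$, the set of $c$ for which $(c_{j,s_j}+\rho k_j)_{j\in[n]}$ belongs to the corresponding image is closed and nowhere dense. By the Baire category theorem, some $c$ lies in none of these sets. For this $c$, the continuous functions
\begin{align*}
r_j(\theta)=\min_{s\in S_j}\dist\big(f_{j,s}(\theta),\,c_{j,s}+\rho\Z\big),\qquad j\in[n],
\end{align*}
have no common zero in $Q$.

Define the integer vector $\kappa_j(\theta)=\big(\lfloor(f_{j,s}(\theta)-c_{j,s})/\rho\rfloor\big)_{s\in S_j}$. It is locally constant where $r_j>0$. By Eq.~\eqref{eq:gap}, it takes no value on both $j$-faces. Set $g_j(\theta)=-r_j(\theta)$ if $\kappa_j(\theta)$ is one of the values that $\kappa_j$ takes on the lower $j$-face, and $g_j(\theta)=r_j(\theta)$ otherwise. The sign is locally constant where $r_j>0$, so $g_j$ is continuous. Moreover, $g_j\le0$ on the lower $j$-face and $g_j\ge0$ on the upper one. By the Poincar\'e-Miranda theorem, the $g_j$ have a common zero. So do the $r_j$, a contradiction.
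\end{proof}

\subsection{Continuous activations}
\label{sec:mainproof}

\begin{theorem}
\label{thm:main}
Let $\psi:\R\to\R$ be continuous and not a polynomial, and let $md\ge n$. Then, for all $X\in\R^{d\times n}$ outside a nowhere dense set of measure zero, $\Y_m(X)$ has nonempty interior and $\Y_{2m}(X)=\R^n$.
\end{theorem}
\begin{proof}
If $d=1$, then $m\ge n$, and $n$ neurons fit all labels on distinct points \citep[Thm.~5.1]{pinkus99}. So assume $d\ge2$ and $n=md$. Let $\mathcal X$ be the set of $X$ for which $\Y_m(X)$ has nonempty interior. By Lemma~\ref{lma:double}, it is enough to show that typical $X$ lies in $\mathcal X$.

Given $R\in\N$ and a closed ball in $\R^n$ with rational center and positive rational radius, consider the $X$ for which every label vector in the ball can be fit with all parameters in $[-R,R]$. These $X$ form a closed set, by compactness and the continuity of $h$. Thus $\mathcal X$ is a countable union of closed sets $\mathcal X_1,\mathcal X_2,\ldots$, and in particular it is measurable.

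\emph{Step 1: the networks.} Take $\sigma,\gamma,T$, and $D$ from Lemma~\ref{lma:detect} with $k=m-1$. In each block $A_i$, fix two distinct indices $p_i,q_i$. Given $X$, define
\begin{align*}
u_i=x_{q_i}-x_{p_i},\qquad\ell_i(x)=\det[\,\bx\mid\bX_{A_i}],\qquad\nu_i=\nabla\ell_i\in\R^d.
\end{align*}
The affine function $\ell_i$ vanishes at the points of block $A_i$, and $\nu_i\ne0$ exactly when these points are affinely independent. Let $\mathcal G$ be the set of $X$ such that $\nu_i\ne0$ for all $i$ and $\ip{\nu_i}{u_l}\ne0$ for all $l\ne i$. Different blocks involve different columns, so $\mathcal G$ is the complement of the zero set of a nonzero polynomial. Fix a closed ball $B\subset\mathcal G$, and let $X\in B$.

For $j\in A_i\setminus\{q_i\}$, let $\lambda_j$ be an affine function that is $1$ at $x_j$, is $0$ at the other points indexed by $A_i\setminus\{q_i\}$, and satisfies $\lambda_j(x_{q_i})=\lambda_j(x_{p_i})$. We take the one whose coefficient vector has least norm, so that it depends continuously on $X$. Let $Q\subset\R^n$ be the box with $\theta_{q_i}\in[1,2]$ for each $i$ and $\theta_j\in[0,\sigma]$ for all other $j$. For $\delta>0$ and $\theta\in Q$, define
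\begin{align*}
z_i(x)=\frac{\theta_{q_i}}{\delta}\,\ell_i(x)+\sum_{j\in A_i\setminus\{q_i\}}\theta_j\lambda_j(x)
\qquad\text{and}\qquad
f_\theta(x)=\sum_{i=1}^m\psi(z_i(x)).
\end{align*}
Then $f_\theta$ is a network with $m$ neurons. For $j\in A_i$, put $t_j=z_i(x_j)$, so that $t_j=\theta_j$ if $j\ne q_i$, and $t_{q_i}=\theta_{p_i}$. Since $z_i$ is affine and $z_i(x_{q_i})=z_i(x_{p_i})$, the function $z_i$ is invariant under translation by multiples of $u_i$, for every $\theta$.

\emph{Step 2: the clusters.} Let $j\in A_i$. Let $S_j$ be the set of triples $s=(r,\tau,L)$ with $(r,\tau)\in T$ and $L\subset[m]\setminus\{i\}$, and define
\begin{align*}
e_{j,s}=r\,\frac{\nu_i}{\|\nu_i\|^2}+\tau\sum_{l\in L}\frac{u_l}{\ip{\nu_i}{u_l}}
\qquad\text{and}\qquad
f_{j,s}(\theta)=f_\theta(x_j+\delta e_{j,s}).
\end{align*}
For $l\ne i$, the value $z_l(x_j+\delta e_{j,s})$ is unchanged when $l$ is added to or removed from $L$. So neuron $l$ cancels exactly in an alternating sum over $L$. For neuron $i$, writing $a=\theta_{q_i}$, we have
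\begin{align*}
z_i(x_j+\delta e_{j,s})=t_j+a\,(r+|L|\tau)+O(\delta)
\end{align*}
uniformly over $\theta\in Q$ and $X\in B$. For $\delta\le1$ these numbers stay in a fixed compact interval, on which $\psi$ is uniformly continuous. Therefore, as $\delta\to0$,
\begin{align}
\label{eq:isolate}
\sum_{L\subset[m]\setminus\{i\}}(-1)^{m-1-|L|}f_{j,(r,\tau,L)}(\theta)=D(t_j+ar,a\tau)+o(1),
\end{align}
again uniformly. Take $\delta$ small enough that the error is always less than $\gamma/2$.

Let $\theta$ lie on the lower $j$-face of $Q$ and $\theta'$ on the upper one, and mark the quantities belonging to $\theta'$ with primes. If $j=q_i$, then $(a,a')=(1,2)$. Otherwise $(t_j,t_j')=(0,\sigma)$. In both cases, Lemma~\ref{lma:detect} gives $(r,\tau)\in T$ for which the left side of Eq.~\eqref{eq:isolate} differs at $\theta$ and $\theta'$. Hence $f_{j,s}(\theta)\ne f_{j,s}(\theta')$ for some $s\in S_j$, and Theorem~\ref{thm:selection} applies.

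To state what it gives, let $S=S_1\times\cdots\times S_n$, which depends on neither $X$ nor $\delta$. For $s\in S$, define
\begin{align*}
\Psi_{\delta,s}(X)=X+\delta\,[\,e_{1,s_1}(X)\mid\cdots\mid e_{n,s_n}(X)\,].
\end{align*}
We have shown that, for all sufficiently small $\delta$,
\begin{align}
\label{eq:cover}
\text{every $X\in B$ has some $s\in S$ with }\Psi_{\delta,s}(X)\in\mathcal X.
\end{align}

\emph{Step 3: shrinking the clusters.} The vectors $e_{j,s}$ are smooth functions of $X\in\mathcal G$. So, for small $\delta$, each $\Psi_{\delta,s}$ is injective on $B$, has Jacobian determinant at least $1/2$ there, and moves points by $O(\delta)$.

Let $K\subset B\setminus\mathcal X$ be compact and let $U\supset K$ be open. For small $\delta$, every $\Psi_{\delta,s}$ maps $K$ into $U$. By Eq.~\eqref{eq:cover}, each point of $K$ is sent into $U\setminus K$ by one of these maps. Thus
\begin{align*}
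\vol(K)\le2\,|S|\vol(U\setminus K).
\end{align*}
The right side can be made arbitrarily small by the choice of $U$, so $\vol(K)=0$. It follows that $B\setminus\mathcal X$ has measure zero. Countably many such balls cover $\mathcal G$, so $\mathcal X$ has full measure.

Finally, by Eq.~\eqref{eq:cover}, $B$ is the union of the countably many closed sets $B\cap\Psi_{\delta,s}^{-1}(\mathcal X_l)$. By the Baire category theorem, one of them contains an open ball. The image of that ball is an open subset of $\mathcal X$ within distance $O(\delta)$ of $B$. Since $B\subset\mathcal G$ was arbitrary and $\delta$ can be arbitrarily small, the interior of $\mathcal X$ is dense. So the complement of $\mathcal X$ is nowhere dense.
\end{proof}

\section{Results involving space-filling}
\label{sec:rough}

A continuous map can raise dimension, so for rough activations the number of parameters need not bound the capacity. Section~\ref{sec:upper} gives the bound that replaces it, and Section~\ref{sec:attain} shows that this bound is asymptotically attained.

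\subsection{Activations of finite variation}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Suppose $\psi$ has locally finite $p$-variation. If $n>pm(d+1)+m$, then $\Y_m(X)$ has measure zero for every $X$.
\end{theorem}
\begin{proof}
It is enough to consider parameters in a bounded set, so that all pre-activations lie in some $[-R,R]$. Let $V(t)$ be the supremum of the sums $\sum_l|\psi(t_{l+1})-\psi(t_l)|^p$ over increasing sequences in $[-R,t]$. Then $V$ is bounded and nondecreasing, and $|\psi(t)-\psi(s)|^p\le V(t)-V(s)$ for $s<t$. For $0<\epsilon<1$, the level sets of $\lfloor V/\epsilon^p\rfloor$ divide $[-R,R]$ into $O(\epsilon^{-p})$ intervals, possibly degenerate, on each of which $\psi$ varies by at most $\epsilon$.

Consider the $O(\epsilon^{-p})$ hyperplanes of $\R^{d+1}$ on which some $\ip{w}{\bx_j}$ equals an endpoint of one of these intervals. An arrangement of $M$ hyperplanes in $\R^{d+1}$ has $O(M^{d+1})$ faces of all dimensions \citep[Ch.~6]{matousek}. So the vectors $\psi(\bX^Tw)$ lie in $O(\epsilon^{-p(d+1)})$ cubes of side $\epsilon$. Choosing such a cube for each neuron, and each $v_i$ to accuracy $\epsilon$, we cover the image by $O(\epsilon^{-pm(d+1)-m})$ cubes of side $O(\epsilon)$. Their total volume tends to zero with $\epsilon$.
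\end{proof}

\subsection{H\"older activations}
\label{sec:attain}

Fix $\alpha\in[0,1)$. For $k\ge1$, set
\begin{align*}
\delta_k=2^{-k^2},\qquad\eta_k=\delta_k/k^2,\qquad a_k=2^{-k}\eta_k^\alpha,\qquad\rho_k=\frac{a_{k+2}}{8a_{k+1}}.
\end{align*}
Then $\rho_k\le1/16$, and $\rho_k$ is of order $4^{-\alpha k}$. Let $(\xi_{k,l})_{k\ge1,l\in\Z}$ be independent and uniform on $[-1,1]$, and define
\begin{align*}
\zeta_k(t)=\xi_{k,\lfloor t/\delta_k\rfloor}\min\left\{1,\frac{\dist(t,\delta_k\Z)}{\eta_k}\right\}
\qquad\text{and}\qquad
\zeta=\sum_{k=1}^\infty a_k\zeta_k.
\end{align*}
On each \emph{cell} $[l\delta_k,(l+1)\delta_k)$, the function $\zeta_k$ is a random constant, except within $\eta_k$ of the endpoints. It is bounded by $1$ and is $1/\eta_k$-Lipschitz. Hence $\zeta$ is bounded and continuous, and $|\zeta(t)-\zeta(s)|\le2|t-s|^\alpha$ for $s\ne t$.

We will fit the labels one scale at a time, using $\zeta_{k+1}$ to correct the error left by the earlier terms. Let $m\ge2$, fix $v=(1,-\frac1{m-1},\ldots,-\frac1{m-1})$, and write $Z_k(W,X)=\zeta_k(\bX^TW)v$. For $R\in\N$, let $\mathcal K_R$ be the compact set of triples $(X,W,z)$ such that:
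\begin{itemize}
\item $\|X\|_\infty\le R$, $\|W\|_\infty\le R$, and $z\in[-1/2,1/2]^n$;
\item any $d+1$ or fewer columns of $\bX$ form a matrix with least singular value at least $1/R$;
\item $|\ip{w_i}{\bx_j-\bx_l}|\ge1/R$ for all $i$ and all $j\ne l$.
\end{itemize}

\begin{lemma}
\label{lma:step}
Let $m\ge2$, $\alpha n<m(d+1)$, and $R\in\N$. Almost surely, the following holds for all sufficiently large $k$. For every $(X,W,z)\in\mathcal K_R$ there is $W'$ such that
\begin{align*}
\|W'-W\|_\infty\le\eta_k/k,\qquad\|Z_{k+1}(W',X)-z\|_\infty\le2\rho_k,
\end{align*}
and every pre-activation of $W'$ has distance at least $2\eta_{k+1}$ from $\delta_{k+1}\Z$.
\end{lemma}
\begin{proof}
Constants below depend only on $\alpha,m,d,n,R$. We take $k$ large, and cells are those of $\zeta_{k+1}$. First fix $(X,W,z)\in\mathcal K_R$. Put $r=\eta_k/k^5$ and $\Lambda=r/\delta_{k+1}=2^{2k+1}/k^7$.

On a cube of side $r$ in $\R^{(d+1)\times m}$, each pre-activation ranges over an interval of length $O(r)$. We choose $k^3$ such cubes within distance $\eta_k/(2k)$ of $W$ so that no two of the resulting $mnk^3$ intervals meet the same cell. To do this, obtain their centers from $W$ by shifting the biases by at most $\eta_k/(4k)$, one cube and one neuron at a time. The $n$ intervals belonging to one neuron in one cube are separated by the definition of $\mathcal K_R$. Earlier choices exclude a set of shifts of measure $O(k^3r)=O(\eta_k/k^2)$, so some shift is always available.

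Fix one of the cubes, with uniform probability measure $\mu$. Let $G$ be the subset on which all pre-activations have distance at least $3\eta_{k+1}$ from $\delta_{k+1}\Z$. Integrating over the biases gives $\mu(G)\ge1-O(k^{-2})\ge1/2$. Define the random variable
\begin{align*}
M=\mu\{W'\in G\mid\|Z_{k+1}(W',X)-z\|_\infty\le\rho_k\}.
\end{align*}
For $W'\in G$, the coordinates of $Z_{k+1}(W',X)$ are independent. Each is a uniform variable on $[-1,1]$ plus an independent symmetric variable in $[-1,1]$, so its density on $[-1,1]$ lies between $1/4$ and $1/2$. Thus $\E M\ge c\rho_k^n$.

For $W',W''\in G$, let $J$ be the set of $j$ such that $\ip{w_i'}{\bx_j}$ and $\ip{w_i''}{\bx_j}$ lie in the same cell for every $i$. Consider the pair of $j$th coordinates of $Z_{k+1}(W',X)$ and $Z_{k+1}(W'',X)$. These pairs are independent for different $j$. If $j\notin J$, each member of the pair involves a variable $\xi_{k+1,l}$ that the other does not, so the pair has a bounded joint density. Hence $W'$ and $W''$ both satisfy the inequality defining $M$ with probability at most $C\rho_k^{2n-|J|}$. By the singular value condition, the pairs $(W',W'')$ with $|J|=s$ have $\mu\otimes\mu$-measure at most $C\Lambda^{-m\min\{s,d+1\}}$. Therefore
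\begin{align*}
\E M^2\le C\rho_k^{2n}\sum_{s=0}^n\rho_k^{-s}\Lambda^{-m\min\{s,d+1\}}\le C'\rho_k^{2n},
\end{align*}
because $\alpha s<m\min\{s,d+1\}$ for $1\le s\le n$. By the Cauchy-Schwarz inequality, $\mathbb P(M>0)\ge c'>0$. Different cubes involve disjoint sets of variables, so the probability that $M=0$ in every cube is at most $e^{-c'k^3}$.

The set $\mathcal K_R$ has a $\delta_{k+1}^2$-net of size $e^{O(k^2)}$. By the union bound and the Borel-Cantelli lemma, almost surely, for all large $k$, every point of the net has a cube with $M>0$, and so has a corresponding $W'$. For an arbitrary point of $\mathcal K_R$, use the $W'$ of a nearest point of the net. The pre-activations of $W'$ change by $O(\delta_{k+1}^2)\le\eta_{k+1}$, so they keep distance $2\eta_{k+1}$ from $\delta_{k+1}\Z$, and $Z_{k+1}$ is unchanged. The changes in $W$ and $z$ are at most $\eta_k/(2k)$ and $\rho_k$ respectively.
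\end{proof}

There are countably many choices of $(m,d,n,R)$, so we can fix one realization of $\zeta$ for which Lemma~\ref{lma:step} holds for all of them.

\begin{theorem}
\label{thm:rough}
Let $\psi=\psi_0+\epsilon\zeta$, where $\psi_0$ is locally Lipschitz and $\epsilon\ne0$. If $m\ge2$ and $\alpha n<m(d+1)$, then $\Y_m(X)=\R^n$ for every $X$ in general position.
\end{theorem}
\begin{proof}
Dividing $\psi$ by $\epsilon$, we may assume $\epsilon=1$. Since $\sum_l\eta_l/\delta_l<\infty$, almost every $t\in\R$ satisfies $\dist(t,\delta_l\Z)\ge2\eta_l$ for all large $l$. So we can choose $w\in\R^{d+1}$ and $k_1\in\N$ such that the numbers $\ip{w}{\bx_j}$ are distinct and satisfy this inequality for all $l\ge k_1$. Let $W_*=[w|\cdots|w]$. Choose $R$ such that $(X,W,0)\in\mathcal K_R$ for all $W$ in a neighborhood of $W_*$. Let $L$ be a Lipschitz constant of $\psi_0+\sum_{l<k_1}a_l\zeta_l$ on a bounded open interval containing all the $\ip{w}{\bx_j}$.

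Since $\alpha<1$, we have $\eta_k/a_{k+2}\to0$. Take $k_0\ge k_1$ so large that, for all $k\ge k_0$, Lemma~\ref{lma:step} applies, $L\eta_k\le a_{k+2}/4$, and a change of at most $\eta_k/k$ in $W$ moves each pre-activation by at most $\eta_k/2$. We also require that a total change of $\sum_{k\ge k_0}\eta_k/k$ from $W_*$ stays within the neighborhood and the interval just chosen.

Let $H_k(W)$ be the output on $X$ of the network with second layer $v$ and activation $\psi_0+\sum_{l\le k}a_l\zeta_l$. Given $y$ with $\|y\|_\infty\le a_{k_0+1}/2$, we construct $(W_k)_{k\ge k_0}$ such that
\begin{align}
\label{eq:invariant}
\|y-H_k(W_k)\|_\infty\le a_{k+1}/2.
\end{align}
Start with $W_{k_0}=W_*$, whose output is zero because $\sum_iv_i=0$. Given $W_k$, apply Lemma~\ref{lma:step} with $z=(y-H_k(W_k))/a_{k+1}$ to obtain $W_{k+1}$.

Let $k_1\le l\le k$. The pre-activations of $W_{\max\{l,k_0\}}$ have distance at least $2\eta_l$ from $\delta_l\Z$, and all later steps together move them by at most $\sum_{l'\ge l}\eta_{l'}/2\le\eta_l$. So $\zeta_l$ takes the same values at the pre-activations of $W_k$ and of $W_{k+1}$. Since $\sum_i|v_i|=2$, it follows that $\|H_k(W_{k+1})-H_k(W_k)\|_\infty\le L\eta_k$. Hence
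\begin{align*}
\|y-H_{k+1}(W_{k+1})\|_\infty\le a_{k+1}\|z-Z_{k+1}(W_{k+1},X)\|_\infty+L\eta_k\le\frac{a_{k+2}}4+\frac{a_{k+2}}4,
\end{align*}
which is Eq.~\eqref{eq:invariant} for $k+1$. The sequence $(W_k)$ converges to some $W$, and $H_k\to h(\cdot,v,X)$ uniformly, so $h(W,v,X)=y$. Thus $\Y_m(X)$ contains a neighborhood of zero, and rescaling $v$ gives all of $\R^n$.
\end{proof}

\section{Application to memory capacity}
\label{sec:capacity}

\begin{theorem}
\label{thm:capacity}
Let $\psi:\R\to\R$ be continuous and not a polynomial of degree at most two. Set $N=\binom{K+d}{d}$ if $\psi$ is a polynomial of degree $K$, and $N=\infty$ otherwise.
\begin{enumerate}
\item[(a)] We have $\min\{\lfloor m/2\rfloor d,\,N\}\le C_\psi(m,d)\le N$.
\item[(b)] If $\psi$ has locally finite $p$-variation, then $C_\psi(m,d)\le pm(d+1)+m$.
\item[(c)] For every $p>1$, some $1/p$-H\"older $\psi$ has $C_\psi(m,d)\ge pm(d+1)-1$ for all $m\ge2$ and all $d$. Some continuous $\psi$ has $C_\psi(2,d)=\infty$ for all $d$.
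\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound in (a) is Theorem~\ref{thm:main} or Lemma~\ref{lma:poly}, applied with $\lfloor m/2\rfloor$ neurons. The upper bound holds because an activation of degree $K$ only produces polynomials of degree at most $K$. Part (b) is Theorem~\ref{thm:upper}. Part (c) is Theorem~\ref{thm:rough} with $\alpha=1/p$ and with $\alpha=0$.
\end{proof}

The upper bound $N$ also holds in degrees at most two. So, for a continuous activation and any fixed $d$, the following are equivalent: $\psi$ is not a polynomial; two layer networks are universal approximators \citep{leshno}; $C_\psi(m,d)$ is unbounded in $m$; and $C_\psi(m,d)\ge\lfloor m/2\rfloor d$ for every $m$. By (b) and (c), every $p>1$ occurs as the limit of $C_\psi(m,d)/(md)$ as $d\to\infty$, with $m\ge2$. The activation can be taken uniformly as close as we like to ReLU or to any other locally Lipschitz function.

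\section{Conclusion}
\label{sec:conclusion}

Every continuous activation that gives universal approximation also memorizes almost every data set with $2\lceil n/d\rceil$ neurons. For activations of locally bounded variation this is optimal up to a factor of about two, and it holds for all data in general position. For rougher activations, the largest possible capacity is asymptotically the number of parameters times the variation exponent.

Our arguments leave three matters unresolved. We do not know whether Theorem~\ref{thm:main} holds for every data set in general position, since its proof has to move the data. We have not removed the factor of two between fitting an open set of labels and fitting all labels. Finally, Theorem~\ref{thm:selection} gives no lower bound on the size of the open set it produces, so we obtain no bound on the weights or on the precision they require.

\begin{thebibliography}{99}

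\bibitem[Alexander and Hirschowitz(1995)]{ah}
J.~Alexander and A.~Hirschowitz. Polynomial interpolation in several variables. \emph{Journal of Algebraic Geometry}, 4:201--222, 1995.

\bibitem[Baum(1988)]{baum}
E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4:193--215, 1988.

\bibitem[Brambilla and Ottaviani(2008)]{bo}
M.~C. Brambilla and G.~Ottaviani. On the Alexander-Hirschowitz theorem. \emph{Journal of Pure and Applied Algebra}, 212:1229--1251, 2008.

\bibitem[Bubeck et~al.(2020)]{bubeck}
S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

\bibitem[Cover(1965)]{cover}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14:326--334, 1965.

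\bibitem[Diaconis and Shahshahani(1984)]{diaconis}
P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5:175--191, 1984.

\bibitem[Grohs and Tr\"odler(2026)]{grohs}
P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

\bibitem[Kulpa(1997)]{kulpa}
W.~Kulpa. The Poincar\'e-Miranda theorem. \emph{American Mathematical Monthly}, 104:545--550, 1997.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Madden(2024)]{madden}
L.~Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.

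\bibitem[Madden and Thrampoulidis(2023)]{mt}
L.~Madden and C.~Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

\bibitem[Maiorov and Pinkus(1999)]{maiorov}
V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25:81--91, 1999.

\bibitem[Marde\v{s}i\'c(1973)]{mardesic}
S.~Marde\v{s}i\'c. Compact subsets of $R^n$ and dimension of their projections. \emph{Proceedings of the American Mathematical Society}, 41:631--633, 1973.

\bibitem[Matou\v{s}ek(2002)]{matousek}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Milne(1980)]{milne}
S.~C. Milne. Peano curves and smoothness of functions. \emph{Advances in Mathematics}, 35:129--157, 1980.

\bibitem[Montanari and Zhong(2022)]{montanari}
A.~Montanari and Y.~Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Annals of Statistics}, 50:2816--2847, 2022.

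\bibitem[N\"obeling(1932)]{nobeling}
G.~N\"obeling. Die Projektionen einer kompakten $n$-dimensionalen Menge in $R_k$. \emph{Ergebnisse eines Mathematischen Kolloquiums}, 4, 1932.

\bibitem[Pinkus(1999)]{pinkus99}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem[Pinkus(2015)]{pinkus15}
A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.

\bibitem[Sontag(1997)]{sontag}
E.~D. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Computation}, 9:337--348, 1997.

\bibitem[Yang and Yang(2026)]{yang}
X.~Yang and Y.~Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

\bibitem[Yun et~al.(2019)]{yun}
C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In \emph{Advances in Neural Information Processing Systems}, 2019.

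\bibitem[Zhang et~al.(2021)]{zhang}
J.~Zhang, Y.~Zhang, M.~Hong, R.~Sun, and Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. In \emph{Advances in Neural Information Processing Systems}, 2021.

\end{thebibliography}

\end{document}
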